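\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\BorelStoch}{\mathsf{BorelStoch}}
\newcommand{\Bayes}{\succeq_{\mathrm{Bayes}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Pit}{\boldsymbol{\Pi}^1_2}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\edge}{edge}

\title{Undominated Experiments and\\ Universality of the Blackwell Order\\ within a Bayes Class}
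\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Blackwell--Sherman--Stein Theorem compares statistical experiments through their standard measures. On a general parameter space, the version of Fritz, Gonda, Perrone and Rischel characterizes garbling that may depend on the prior. We determine how much this leaves open about garbling by a single Markov kernel, for standard Borel spaces and Borel measurable kernels. The \emph{Bayes class} of an experiment $g$ consists of the experiments equivalent to $g$ under prior-dependent garbling. If $g$ is dominated, it is classical that this is a single Blackwell equivalence class. For every undominated $g$, we prove that the preorders which the Blackwell order induces on Borel families in the Bayes class of $g$ are exactly the $\Sig$ preorders. We also prove that the deficiency functions of such families, defined using Markov kernels, are exactly the $\Sig$ Lawvere metrics bounded by an explicit number, the \emph{singular mass} of $g$. In particular, no $\Pit$ criterion characterizes the Blackwell order, even among experiments whose standard measures agree for every prior.
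\end{abstract}

\tableofcontents

\section{Introduction}

A statistical experiment is a Markov kernel $f\colon\Theta\to X$ from hypotheses to outcomes. It is more informative than $g\colon\Theta\to Y$, written $f\succeq g$, if $g=cf$ for some Markov kernel $c$, called a garbling. For finite $\Theta$, the Blackwell--Sherman--Stein (BSS) Theorem describes this \emph{Blackwell order} completely. One fixes a prior of full support, forms the distribution of the posterior, known as the standard measure, and compares standard measures by their spread~\cite{blackwell51,blackwell53}.

Fritz, Gonda, Perrone and Rischel~\cite{fgpr} proved this theorem in the setting of Markov categories. In the category $\BorelStoch$ of standard Borel spaces and Markov kernels, their results cover arbitrary $\Theta$, at the price of letting the garbling depend on the prior. The resulting preorder is denoted $\Bayes$. They also remark that they know of no genuine extension of the classical theorem beyond discrete $\Theta$. Here is the main earlier work on the difference between $\succeq$ and $\Bayes$.
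\begin{itemize}
\item Positive results: The two preorders agree for discrete $\Theta$~\cite[Corollary~5.18]{fgpr}. More generally, $f\Bayes g$ implies $f\succeq g$ when $f$ is dominated, which is part of Le Cam's theory~\cite{lecam,torgersen}.
\item A separating pair: Blackwell showed that no Borel function identifies limits in probability from a sample path~\cite{splif}. Blackwell and Ramamoorthi used this to separate Bayes sufficiency from classical sufficiency~\cite{br}. Their example is adapted in \cite[Proposition~5.19]{fgpr} to give $f\Bayes g$ with $f\not\succeq g$.
\item Orthogonal kernels: Mauldin, Preiss and von Weizs\"acker constructed a kernel which sends mutually singular priors to mutually singular mixtures, although no Borel function recovers the hypothesis from the outcome~\cite{mpw}.
\end{itemize}
These counterexamples leave room for the hope that the difference is confined to special experiments, that it is small in an approximate sense, or that a refinement of the standard measure accounts for it. We show that none of this is the case, by determining exactly which orders can occur among experiments that $\Bayes$ does not distinguish.

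\paragraph*{Outline and results.}

We work in $\BorelStoch$ throughout. The \emph{Bayes class} of $g$ consists of all $f$ with $f\Bayes g$ and $g\Bayes f$. Its members have the same standard measure for every prior. A \emph{Borel family} $(f_a)_{a\in A}$ of experiments is a Markov kernel $A\otimes\Theta\to X$. A set is $\Sig$ if it is a projection of a coanalytic set; this includes all Borel, analytic and coanalytic sets. Our first result is Theorem~\ref{thm:order}, in which the dominated case is the classical one.

\begin{theorem*}
Let $g$ be an experiment and $A$ a standard Borel space.
\begin{enumerate}
\item If $g$ is dominated, then all members of its Bayes class are Blackwell equivalent.
\item If $g$ is not dominated, then a relation on $A$ has the form $\{(a,b): f_a\succeq f_b\}$ for a Borel family in the Bayes class of $g$ if and only if it is a $\Sig$ preorder.
\end{enumerate}
\end{theorem*}

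For instance, every $\Sig$ preorder occurs among experiments on $\Theta=[0,1]$ whose posterior is almost surely a point mass, whatever the prior.

The second result is quantitative. The \emph{deficiency} $\dfc(f,g)$ is the infimum, over all garblings $c$, of the worst-case total variation distance between $cf$ and $g$. The \emph{singular mass} $s(g)$ is the least number such that, for some reference measure, the singular part of every $g_\theta$ has mass at most $s(g)$. Theorem~\ref{thm:metric} reads as follows.

\begin{theorem*}
Let $g$ be an experiment, $A$ a standard Borel space and $d\colon A\times A\to[0,1]$ a function. Then the following are equivalent:
\begin{enumerate}
\item There is a Borel family in the Bayes class of $g$ with $\dfc(f_a,f_b)=d(a,b)$ for all $a,b$.
\item The function $d$ vanishes on the diagonal, satisfies the triangle inequality, is bounded by $s(g)$, and has $\Sig$ sublevel sets $\{d<q\}$.
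\end{enumerate}
\end{theorem*}

Section~\ref{sec:prelim} proves that these conditions are necessary. The main work is their sufficiency. In Section~\ref{sec:codes}, we extend Blackwell's construction to a code which can be read by anyone who has a prior, and by anyone who holds a fixed key that the message does not revoke, but not by any single Borel decoder. In Section~\ref{sec:realization}, the keys become witnesses for the edges of a $\Sig$ graph, and the code is planted on the singular part of $g$. Section~\ref{sec:main} deduces the two theorems and the nonexistence of a $\Pit$ criterion for $\succeq$.

Excluding a characterization by proving $\Sig$-completeness is an established method in descriptive combinatorics, due to Todor\v{c}evi\'c and Vidny\'anszky~\cite{tv}, with a precursor in the work of Adams and Kechris~\cite{ak}. Its recent general form~\cite{bk} concerns the complexity of a \emph{set} of solvable instances. Our theorems prescribe the comparisons between \emph{all pairs} in a family at once, which is universality in the sense studied by Louveau and Rosendal for analytic preorders~\cite{lr}. The proofs do not use these results.

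\paragraph*{Outlook.}

The theorems concern Borel measurable garblings, and this matters: under the continuum hypothesis, the experiments that we construct become equivalent if universally measurable garblings are allowed (Remark~\ref{rem:medial}). We also make no claim of continuity in the hypothesis, and we do not know which preorders occur for weakly continuous experiments on compact spaces. Another question that we leave open is which preorders occur among experiments whose mutual deficiencies all vanish.

\section{Experiments and Their Bayes Classes}\label{sec:prelim}

\subsection{Informativeness and Deficiency}

Parameter spaces, outcome spaces and index spaces are nonempty standard Borel spaces. Each of them admits a compact metrizable topology generating its $\sigma$-algebra, and each uncountable one is Borel isomorphic to the Cantor space $2^\N$. We write $PX$ for the space of probability measures on $X$, with the weak topology when $X$ is Polish. The value of a kernel $f$ at $\theta$ is denoted by $f_\theta$ or $f(\,\cdot\mid\theta)$. Total variation distance is normalized as $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

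\begin{definition}
Let $f\colon\Theta\to X$ and $g\colon\Theta\to Y$ be experiments.
\begin{enumerate}[label=(\roman*)]
\item We write $f\succeq g$ if $cf=g$ for some kernel $c\colon X\to Y$. If also $g\succeq f$, then $f$ and $g$ are \emph{Blackwell equivalent}.
\item Following \cite{fgpr}, we write $f\Bayes g$ if there is a kernel $c\colon X\otimes P\Theta\to Y$ such that, for every prior $m\in P\Theta$, its section $c_m$ satisfies $c_mf_\theta=g_\theta$ for $m$-almost all $\theta$. If also $g\Bayes f$, then $f$ lies in the \emph{Bayes class} of $g$.
\item The \emph{deficiency} of $f$ with respect to $g$ is
\[
\dfc(f,g)=\inf_{c\colon X\to Y}\ \sup_{\theta\in\Theta}\ \|cf_\theta-g_\theta\|.
\]
\end{enumerate}
\end{definition}

This is Le Cam's deficiency~\cite{lecam}, with the infimum taken over Markov kernels and not over his more general transitions. It satisfies the triangle inequality because kernels contract total variation.

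\begin{remark}\label{rem:standard}
Experiments in one Bayes class have the same standard measure for each prior. Indeed, by \cite[Theorem~5.13]{fgpr}, each of the two standard measures is a dilation of the other. By Jensen's inequality, they assign the same integral to $\mu\mapsto\exp\int\psi\,d\mu$ for every bounded measurable $\psi$ on $\Theta$, and these Laplace functionals determine a measure on $P\Theta$.
\end{remark}

\subsection{The Singular Mass}

For finite measures $\sigma$ and $\lambda$, let $\sigma^{\perp\lambda}$ be the $\lambda$-singular part of $\sigma$. If $\lambda\ll\lambda'$, then $\sigma^{\perp\lambda'}\le\sigma^{\perp\lambda}$.

\begin{definition}
The \emph{singular mass} of an experiment $g\colon\Theta\to Y$ is
\[
s(g)=\inf_{\lambda\in PY}\ \sup_{\theta\in\Theta}\ g_\theta^{\perp\lambda}(Y).
\]
\end{definition}

The infimum is attained at $\sum_n2^{-n-1}\lambda_n$ for any minimizing sequence $(\lambda_n)_{n\ge0}$. Hence $s(g)=0$ if and only if $g$ is \emph{dominated}, meaning that all $g_\theta$ are absolutely continuous with respect to one probability measure.

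\begin{example}
The perfect experiment $\id_\Theta$ has singular mass $1$ when $\Theta$ is uncountable. The experiment on $\mathbb R$ which returns $\theta$ with probability $\alpha$, and otherwise returns $\theta$ plus standard Gaussian noise, has singular mass $\alpha$.
\end{example}

The next proof is the usual compactness argument for dominated experiments, applied to the absolutely continuous parts.

\begin{proposition}\label{prop:upper}
If $f\Bayes g$, then $s(g)\le s(f)$, and there is a kernel $c$ with $\|cf_\theta-g_\theta\|\le s(f)$ for all $\theta$. In particular, $s$ is constant on Bayes classes.
\end{proposition}

\begin{proof}
Give the outcome spaces $X$ and $Y$ compact metrizable topologies. Let $\lambda$ attain $s(f)$, and let $\rho_\theta$ be the density of the absolutely continuous part of $f_\theta$. The set $\mathcal J$ of all $\gamma\in P(X\times Y)$ with first marginal $\lambda$ is compact. For $\rho\in L^1(\lambda)$ and $\psi\in C(Y)$, the function $\gamma\mapsto\int\rho(x)\psi(y)\,d\gamma$ is continuous on $\mathcal J$, as one sees by approximating $\rho$ in $L^1(\lambda)$ by continuous functions. Thus the sets
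\[
\mathcal J_\theta=\Bigl\{\gamma\in\mathcal J:\ \int\rho_\theta(x)\psi(y)\,d\gamma\le\int\psi\,dg_\theta\ \text{ for all }0\le\psi\in C(Y)\Bigr\}
\]
are closed. Given finitely many hypotheses, let $m$ be the uniform prior on them. Then $\lambda(dx)\,c_m(dy\mid x)$ lies in each of the corresponding $\mathcal J_\theta$. By compactness, some $\gamma$ lies in all $\mathcal J_\theta$.

Disintegrate $\gamma$ as $\lambda(dx)\,c(dy\mid x)$. The measure $c(\rho_\theta\lambda)$ has mass at least $1-s(f)$ and lies below both $g_\theta$ and $cf_\theta$. This gives the bound on total variation. It is also absolutely continuous with respect to $c\lambda$, which gives $s(g)\le s(f)$.
\end{proof}

\subsection{Definability of the Blackwell Order}

Our reference for descriptive set theory is \cite{kechris}. A subset of a standard Borel space $A$ is $\Sig$ if it is the projection of a coanalytic subset of $A\times2^\N$, and it is $\Pit$ if its complement is $\Sig$. Both classes are closed under countable unions, countable intersections and Borel preimages, and they differ on $2^\N$~\cite[Section~37]{kechris}. We use the following facts about Polish spaces $S$ and $T$.
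\begin{enumerate}[label=(D\arabic*)]
\item\label{D:codes} There is a coanalytic set $\Xi\subseteq2^\N$, together with an analytic and a coanalytic subset of $2^\N\times T$, such that the sections of these two sets at each $\xi\in\Xi$ coincide, and every Borel subset of $T$ arises as such a section~\cite[35.5]{kechris}.
\item\label{D:measure} If $R\subseteq S\times T$ is Borel, then $(x,\mu)\mapsto\mu(R_x)$ is Borel on $S\times PT$. If $R$ is analytic, then $\{(x,\mu,q):\mu(R_x)>q\}$ is analytic~\cite[17.25 and 29.26]{kechris}.
\item\label{D:section} Analytic sets are universally measurable, and a continuous map $S\to T$ has a universally measurable right inverse on its image~\cite[21.10 and 18.1]{kechris}.
\end{enumerate}

\begin{proposition}\label{prop:definable}
For every Borel family $(f_a\colon\Theta\to X)_{a\in A}$, the set
\[
\bigl\{(a,b,q)\in A\times A\times[0,1]:\ \text{some kernel $c$ has }\|cf_{a,\theta}-f_{b,\theta}\|\le q\text{ for all }\theta\bigr\}
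\]
is $\Sig$. Hence so are $\{(a,b):f_a\succeq f_b\}$ and $\{(a,b):\dfc(f_a,f_b)<q\}$ for each $q$.
\end{proposition}

\begin{proof}
We may assume $X=2^\N$, since $X$ is a Borel retract of this space. Every kernel $X\to X$ sends $x$ to the law of $\gamma(x,u)$ for some Borel map $\gamma\colon X\times[0,1]\to X$, where $u$ is uniformly distributed. Such a map is specified by the Borel set $\{(x,u,n):\gamma(x,u)_n=1\}$. So \ref{D:codes} lists these maps as $(\gamma_\xi)_{\xi\in\Xi}$.

For clopen $V\subseteq X$, the statement $\gamma_\xi(x,u)\in V$ involves finitely many bits. For $\xi\in\Xi$, it is therefore equivalent to $(\xi,x,u)\in R^V$ for an analytic set $R^V$. The kernel given by $\xi\in\Xi$ violates the required bound if and only if
\[
(f_{a,\theta}\otimes\mathrm{Leb})(R^V_\xi)>f_{b,\theta}(V)+q\qquad\text{for some $\theta$ and some clopen $V$.}
\]
This condition is analytic by \ref{D:measure}. Being an element of $\Xi$ that does not satisfy it is thus coanalytic in $(a,b,q,\xi)$, and the first claim follows by projection. For the others, take the section at $0$, or the union of the sections at the rationals below $q$.
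\end{proof}

\section{Codes with Revocable Keys}\label{sec:codes}

A sequence that converges in probability converges almost surely along a subsequence. In the example of Blackwell and Ramamoorthi, a prior tells the observer which subsequence to use. We add a second way of obtaining a subsequence, namely from a key.

\subsection{Messages, Keys and Decoders}

In this section, $Y$ and $E$ are two copies of $2^\N$, whose points we call \emph{secrets} and \emph{keys}. We write $e|n$ for the first $n$ bits of $e$, and $[e|n]$ for the set of sequences beginning with them. Fix a Polish space $W$ and a continuous map $\pi\colon W\to E$. Let $\mathcal K(W)$ be the Polish space of compact subsets of $W$, including the empty set, with the Vietoris topology. The space of \emph{messages} is
\[
Z=(\mathcal K(W)\times Y)^\N.
\]
The $n$-th letter of a message $z$ is written $z_n=(L_n,\beta_n)$, and we put $K_k(z)=L_0\cup\dots\cup L_k$. We think of $\beta_n$ as a guess at the secret. A key $e$ is \emph{revoked} in $z$ if $e\in\pi(K_k(z))$ for some $k$.

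A key selects positions in a message as follows. With $\min\emptyset=\infty$, let
\begin{align*}
\ell_k(z,e)&=\min\bigl\{n\ge k:\ [e|n]\cap\pi(K_k(z))=\emptyset\bigr\},\\
I(z,e)&=\{\ell_k(z,e):k\in\N\}\cap\N.
\end{align*}
The function $\ell_k$ is Borel, since avoiding the clopen set $\pi^{-1}([e|n])$ is a clopen condition on a compact set. As $\pi(K_k(z))$ is compact, we have $\ell_k(z,e)=\infty$ exactly when $e\in\pi(K_k(z))$. This gives three properties:
\begin{enumerate}[label=(I\arabic*)]
\item\label{I:infinite} If $e$ is not revoked in $z$, then $I(z,e)$ is infinite.
\item\label{I:revoked} If $e\in\pi(L_k)$, then $I(z,e)\subseteq\{\ell_0(z,e),\dots,\ell_{k-1}(z,e)\}$. These $k$ values depend only on $e$ and $z_0,\dots,z_{k-1}$.
\item\label{I:local} Whether $n\in I(z,e)$ depends only on $e|n$ and $z_0,\dots,z_n$.
\end{enumerate}
Define the Borel map $D\colon Z\times E\to Y$ by letting $D(z,e)$ be the limit of $\beta_n$ along $I(z,e)$ if this set is infinite and the limit exists, and the zero sequence otherwise. The positions at which the guess gets one of the first $j$ bits of $y$ wrong form the set
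\[
\Err_j(z,y)=\{n:\ \beta_n|j\ne y|j\}.
\]

\begin{definition}\label{def:encodes}
A measure $\nu\in PZ$ \emph{encodes} $y\in Y$ if for every $j$,
\begin{gather}
\lim_{n\to\infty}\nu\{z:\ n\in\Err_j(z,y)\}=0,\label{eq:E1}\\
\lim_{N\to\infty}\ \sup_{e\in E}\ \nu\{z:\ \Err_j(z,y)\cap I(z,e)\text{ contains some }n\ge N\}=0.\label{eq:E2}
\end{gather}
\end{definition}

The last part of the following lemma uses the argument of \cite{br}, in the measurable form given in \cite[Proposition~5.19]{fgpr}.

\begin{lemma}\label{lem:decode}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{dec:borel} The set of pairs $(y,\nu)$ such that $\nu$ encodes $y$ is Borel.
\item\label{dec:key} If $\nu$ encodes $y$ and $e\in E$, then for $\nu$-almost all $z$, either $e$ is revoked in $z$ or $D(z,e)=y$.
\item\label{dec:prior} Let $H\subseteq Y$ be Borel, and let $y\mapsto\nu^y$ be a Borel map $H\to PZ$ such that $\nu^y$ encodes $y$. Then there is a Borel map $D'\colon Z\times PY\to Y$ such that, for every $\mu\in PY$ and $\mu$-almost all $y\in H$, we have $D'(z,\mu)=y$ for $\nu^y$-almost all $z$.
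\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \ref{D:measure}, only the supremum in \eqref{eq:E2} needs attention. If we restrict to $N\le n\le N'$, then by \ref{I:local} it is a maximum of finitely many Borel functions of $(y,\nu)$, one for each value of $e|N'$. The unrestricted supremum is the increasing limit of these maxima as $N'\to\infty$.

(ii) By \eqref{eq:E2}, almost surely $\Err_j(z,y)\cap I(z,e)$ is finite for all $j$. Now use \ref{I:infinite}.

(iii) The quantity $\int_H\nu^y\{z:n\in\Err_j(z,y)\}\,\mu(dy)$ is Borel in $\mu$. It tends to $0$ as $n\to\infty$, by \eqref{eq:E1} and dominated convergence. So the least $n$ for which it is at most $2^{-j}$ is a Borel function $n_j(\mu)$. Let $D'(z,\mu)=\lim_j\beta_{n_j(\mu)}$ where the limit exists, and let it be the zero sequence elsewhere. The claim follows from the Borel--Cantelli lemma for the measure $\mu(dy)\,\nu^y(dz)$ on $H\times Z$.
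\end{proof}

\subsection{Hiding a Secret from a Borel Decoder}

We now show that codes can be concentrated on a set where a given Borel decoder is useless. It will be essential that this can be done while taking all the sets $L_n$ from a prescribed part of $W$.

\begin{definition}
A subset $W_0\subseteq W$ is \emph{ample} if for every $\mu\in PE$ and $\eps>0$, there is a compact $L\subseteq W_0$ with $\mu(\pi(L))>1-\eps$.
\end{definition}

Fix an ample set $W_0$, which need not be Borel. Let $M_0$ be the set of letters $(L,\beta)$ with $L\subseteq W_0$, and let $Z_0=M_0^\N$. We give $M_0$ the \emph{discrete} topology and $Z_0$ the product topology. Then $Z_0$ is completely metrizable, and the inclusion $Z_0\to Z$ is continuous.

A \emph{word} is a finite sequence $u$ in $M_0$. Its length is $|u|$, and $[u]\subseteq Z_0$ is the set of its infinite extensions. By \ref{I:local}, the set $I(u,e)=\{n\in I(z,e):n<|u|\}$ is the same for all $z\in[u]$.

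\begin{lemma}\label{lem:step}
Let $u$ be a word, $y'\in Y$, $O\subseteq Z_0$ dense and open, and $\eps>0$. For a word $v$ extending $u$, let $J(v)$ be the set of positions $n$ with $|u|\le n<|v|$ at which the guess in $v$ differs from $y'$. Then there is a random proper extension $v$ of $u$, taking finitely many values, such that always $[v]\subseteq O$, and
\[
\Pr\bigl(n\in J(v)\bigr)<\eps,\qquad \Pr\bigl(J(v)\cap I(v,e)\ne\emptyset\bigr)<\eps
\]
for all $n\in\N$ and all $e\in E$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of proper extensions $v$ of $u$ with $[v]\subseteq O$. In the compact space $\Omega=E\times(\N\cup\{\infty\})$, consider the sets
\[
\Omega_v=\{(e,n):\ n\in J(v)\ \text{ or }\ J(v)\cap I(v,e)\ne\emptyset\},\qquad v\in\mathcal V.
\]
They are clopen, by \ref{I:local} and because $J(v)$ is finite.

We first show that for each $\mu\in P\Omega$ there is $v\in\mathcal V$ with $\mu(\Omega_v)<\eps$. By ampleness, choose a compact $L\subseteq W_0$ with $\mu\{(e,n):e\notin\pi(L)\}<\eps/2$. Put $k=|u|$. The word $u$ determines $\ell_0,\dots,\ell_{k-1}$ as functions of the key. The sets
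\[
\Delta_N=\{(e,n):\ \text{one of }n,\ell_0(e),\dots,\ell_{k-1}(e)\text{ is finite and at least }N\}
\]
decrease to $\emptyset$, so $\mu(\Delta_N)<\eps/2$ for some $N>k$. Extend $u$ to length $N$ by repeating the letter $(L,y')$. Then extend it further to some $v\in\mathcal V$, which is possible as $O$ is dense and open. Every element of $J(v)$ is at least $N$. By \ref{I:revoked}, a pair $(e,n)\notin\Delta_N$ with $e\in\pi(L)$ therefore lies outside $\Omega_v$. Hence $\mu(\Omega_v)<\eps$.

It now suffices to show that some convex combination of the indicator functions $1_{\Omega_v}$ lies in the open convex set $\mathcal U=\{\phi\in C(\Omega):\max\phi<\eps\}$, since its coefficients then give the law of $v$. If there were none, the Hahn--Banach theorem would provide a nonzero signed measure $\mu$ with $\int\phi\,d\mu\le\mu(\Omega_v)$ for all $\phi\in\mathcal U$ and $v\in\mathcal V$. Since $\mathcal U$ is closed under subtracting nonnegative functions, $\mu$ is positive, and we may normalize it. Taking constant $\phi$ gives $\mu(\Omega_v)\ge\eps$ for all $v\in\mathcal V$, a contradiction.
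\end{proof}

The use of Baire category in the next proof goes back to Blackwell~\cite{splif}. The additional point is that Lemma~\ref{lem:step} controls the errors seen by all keys simultaneously.

\begin{proposition}\label{prop:hiding}
Let $W_0$ be ample, and let $(B_i)$ be a countable cover of $Z$ by Borel sets. Then there are an index $i$, a closed subset $Q$ of $Z$ with $Q\subseteq B_i\cap Z_0$, and a continuous map $\kappa\colon Y\to PZ$ such that, for every $y\in Y$, the measure $\kappa(y)$ encodes $y$ and is concentrated on $Q$.
\end{proposition}

\begin{proof}
The sets $B_i\cap Z_0$ are Borel in $Z_0$, so they have the Baire property. By the Baire category theorem, one of them is comeager in some $[u_0]$. Neither fact requires separability. Thus there are dense open sets $O_t\subseteq Z_0$ with
\[
[u_0]\cap\bigcap_{t\in\N}O_t\subseteq B_i.
\]
For each input to Lemma~\ref{lem:step}, fix one distribution as in its conclusion. Given $y\in Y$, let $y^{(t)}$ be $y|t$ followed by zeros. Starting from $u_0$, draw $u_{t+1}$ from the distribution associated with $(u_t,y^{(t)},O_t,2^{-t})$. Let $\kappa(y)$ be the law of the message $z$ that extends all $u_t$.

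The word $u_t$ has length at least $t$, and its law depends only on $y|t$. Hence the marginal of $\kappa(y)$ on the first $t$ letters depends only on $y|t$, which implies that $\kappa$ is continuous. Moreover, the set $U_t$ of possible values of $u_t$, for all $y$ together, is finite. Let $Q$ be the set of messages which have an initial segment in $U_t$ for every $t$. This set is closed in $Z$ and carries every $\kappa(y)$. It is contained in $[u_0]\cap\bigcap_tO_t$, and so in $B_i\cap Z_0$.

It remains to check Definition~\ref{def:encodes}. Fix $j$ and $T\ge j$, and let $N$ bound the lengths of the words in $U_T$. Any position $n\ge N$ is filled in the step from $u_t$ to $u_{t+1}$ for some $t\ge T$. Since $y^{(t)}|j=y|j$, it can belong to $\Err_j(z,y)$ only if it belongs to the set $J(u_{t+1})$ of that step. We apply Lemma~\ref{lem:step} conditionally on $u_t$ and sum over $t\ge T$. This bounds the probability in \eqref{eq:E1} for every $n\ge N$, and the probability in \eqref{eq:E2} for every $e$, by $\sum_{t\ge T}2^{-t}$. Letting $T\to\infty$ completes the proof.
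\end{proof}

\section{Realizing Weighted Graphs in a Bayes Class}\label{sec:realization}

Throughout this section, $g\colon\Theta\to Y$ is an undominated experiment. Then $Y$ is uncountable, so we may take $Y=2^\N$. We write $s=s(g)>0$, fix $\lambda\in PY$ attaining the infimum in its definition, and put $\eta_k=2^{-k-1}s$.

\subsection{The Singular Part of an Experiment}

The code in Proposition~\ref{prop:hiding} depends on the decoder. In order to defeat all decoders, we will use continuum many codes on disjoint sets of outcomes of $g$. Each of these sets has to carry nearly the full singular mass for some hypothesis. The next lemma supplies them. It is a quantitative relative of the perfect set theorem of Burgess and Mauldin for mutually singular measures~\cite{bm}.

\begin{lemma}\label{lem:singular}
There are a $\lambda$-null Borel set $Y^*\subseteq Y$, a Borel map $p\colon Y^*\to\N\times2^\N$ and numbers $t_k\in\N$ with the following property. For every $(k,x)\in\N\times2^\N$, there is a hypothesis $\theta=\theta_{k,x}$ such that the fiber $Y_{k,x}=p^{-1}(k,x)$ satisfies
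\begin{align}
g_\theta(Y_{k,x})&\ge s-\eta_k,\label{eq:fiber}\\
\int_{Y\setminus Y_{k,x}}\phi\,dg_\theta&\le t_k\int\phi\,d\lambda+2\eta_k\qquad\text{for all Borel }\phi\colon Y\to[0,1].\label{eq:offfiber}
\end{align}
\end{lemma}

\begin{proof}
Give $\Theta$ a complete separable metric which generates its $\sigma$-algebra and makes $\theta\mapsto g_\theta(V)$ continuous for each of the countably many clopen $V\subseteq Y$~\cite[13.11]{kechris}. For $k,t\in\N$, let $\Theta_{k,t}$ be the closed set of all $\theta$ such that
\begin{equation}\label{eq:almostdom}
g_\theta(V)\le t\lambda(V)+s+\eta_k
\end{equation}
for all clopen $V$. By approximation, \eqref{eq:almostdom} then holds for all Borel $V$. If $\rho_\theta$ is the density of the absolutely continuous part of $g_\theta$, then $g_\theta(V)\le t\lambda(V)+\int(\rho_\theta-t)^+d\lambda+s$. Hence $\bigcup_t\Theta_{k,t}=\Theta$ for each $k$.

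Let $\mathcal S$ be the countable family of closed sets generated under finite intersections by the $\Theta_{k,t}$ and the closed balls with rational radii and centers in a countable dense set. For $S\in\mathcal S$ and clopen $V$, call the triple $(k,S,V)$ \emph{large} if for every finite measure $\mu$ on $Y$, some $\theta\in S$ has $g_\theta^{\perp\mu}(V)>s-\eta_k$. For each of the countably many triples that are not large, choose a measure witnessing this. Let $\mu_0\in PY$ dominate $\lambda$ and all these witnesses. Then
\begin{equation}\label{eq:large}
g_\theta^{\perp\mu_0}(V)>s-\eta_k\text{ for some }\theta\in S\quad\Longrightarrow\quad(k,S,V)\text{ is large.}
\end{equation}
By the definition of $s$, some $\theta$ has $g_\theta^{\perp\mu_0}(Y)>s-\eta_k$. So we can choose $t_k$ such that $(k,\Theta_{k,t_k},Y)$ is large.

We construct large triples $(k,S_{k,w},V_{k,w})$ for all $k\in\N$ and all finite binary strings $w$, starting with $S_{k,\emptyset}=\Theta_{k,t_k}$ and $V_{k,\emptyset}=Y$. For $w\ne\emptyset$, the node $(k,w)$ has \emph{level} $k+|w|$, and its parent is obtained by deleting the last bit of $w$. Of the finitely many nodes of level $n\ge1$, we require:
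\begin{enumerate}[label=(\alph*)]
\item The sets $S_{k,w}$ and $V_{k,w}$ are contained in those of the parent.
\item The set $S_{k,w}$ has diameter at most $2^{-n}$, and $g_\theta(V_{k,w})>s-\eta_k$ for all $\theta\in S_{k,w}$.
\item The sets $V_{k,w}$ of level $n$ are pairwise disjoint and have total $\lambda$-measure at most $2^{-n}$.
\end{enumerate}
To construct level $n$, number its nodes by $j=1,\dots,r$, and let $(k_j,S_j,V_j)$ be the triple of the parent of node $j$. By largeness, we can successively choose $\theta_j\in S_j$ such that
\[
\sigma_j=g_{\theta_j}^{\perp(\mu_0+\sigma_1+\dots+\sigma_{j-1})}\qquad\text{satisfies}\qquad\sigma_j(V_j)>s-\eta_{k_j}.
\]
The measures $\lambda,\sigma_1,\dots,\sigma_r$ are mutually singular. By inner regularity, there are pairwise disjoint, compact, $\lambda$-null sets $C_j\subseteq V_j$ with $\sigma_j(C_j)>s-\eta_{k_j}$. Assign to node $j$ a clopen neighborhood of $C_j$ inside $V_j$, small enough for (c). Then assign to it the intersection of $S_j$ with a ball from $\mathcal S$ that contains $\theta_j$ and is small enough for (b). The new triple is large by \eqref{eq:large}, because $\sigma_j\le g_{\theta_j}^{\perp\mu_0}$.

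Now let $\theta_{k,x}$ be the unique point of $\bigcap_nS_{k,x|n}$, and let $Y_{k,x}=\bigcap_nV_{k,x|n}$. By (c), the sets $Y_{k,x}$ are pairwise disjoint. So the $\sigma$-compact set $\{(y,k,x):y\in Y_{k,x}\}$ is the graph of a Borel map $p$ with $\sigma$-compact domain $Y^*$. For each $k$, condition (c) shows that $\bigcup_xY_{k,x}$ is $\lambda$-null, and hence so is $Y^*$. Condition (b) gives \eqref{eq:fiber}.

Finally, let $\theta=\theta_{k,x}$, and let $B$ be a Borel set disjoint from $Y_{k,x}$. Applying \eqref{eq:almostdom} to $B\cup Y_{k,x}$ and subtracting \eqref{eq:fiber} gives $g_\theta(B)\le t_k\lambda(B)+2\eta_k$. Integration over the superlevel sets of $\phi$ yields \eqref{eq:offfiber}.
\end{proof}

\subsection{Edges as Keys}

Let $A$ be a standard Borel space. We regard a set $\Gamma\subseteq A\times A\times[0,1]$ as a directed graph, in which $(a,b,q)$ is an edge from $a$ to $b$ of length $q$. Let $d_\Gamma(a,b)$ be the infimum of the total lengths of the finite directed paths from $a$ to $b$, truncated at $1$. The empty path is allowed, and $d_\Gamma(a,b)=1$ if there is no path.

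Suppose from now on that $\Gamma$ is $\Sig$, and give $A$ a compact metrizable topology. Then $\Gamma$ is the projection of a coanalytic subset of the compact space $A\times A\times[0,1]\times2^\N$, and this space is a continuous image of $E=2^\N$. By pulling back, we obtain a coanalytic set $G\subseteq E$ of \emph{valid} keys and a continuous map
\[
\edge\colon E\to A\times A\times[0,1]\qquad\text{with}\qquad\edge(G)=\Gamma.
\]
The analytic set $E\setminus G$ is the image of a possibly empty Polish space $W'$ under a continuous map. We apply Section~\ref{sec:codes} with
\[
W=E\sqcup W',\qquad W_0=G\sqcup W',
\]
where $\pi$ is the identity on the first summand and the given map on the second. So a message has two ways of revoking a key. It can \emph{list} the key in the first summand, or it can exhibit a proof of its invalidity in the second. The messages in $Z_0$ are those that list only valid keys.

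\begin{lemma}\label{lem:ample}
The set $W_0$ is ample.
\end{lemma}

\begin{proof}
Let $\mu\in PE$ and $\eps>0$. By \ref{D:section}, the set $G$ is $\mu$-measurable, so it contains a compact $L$ with $\mu(G\setminus L)<\eps/2$. Also by \ref{D:section}, the restriction of $\mu$ to $E\setminus G$ is the image under $\pi$ of a finite Borel measure on $W'$. That measure is tight, so there is a compact $L'\subseteq W'$ with $\mu(\pi(L'))>\mu(E\setminus G)-\eps/2$. Then $L\sqcup L'$ is as required.
\end{proof}

Let $\Gamma(z)$ be the graph consisting of $\edge(e)$ for all keys $e$ listed in the message $z$, that is, for all $e$ in the first summand of some $K_n(z)$. For $r,a\in A$, put
\[
h(r,z,a)=d_{\Gamma(z)}(r,a).
\]

\begin{lemma}\label{lem:height}
The function $h$ is Borel, and it has the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{h:revoked} If a valid key $e$ with $\edge(e)=(a,b,q)$ is revoked in $z$, then $h(r,z,b)\le h(r,z,a)+q$ for all $r\in A$.
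\item\label{h:honest} If $z\in Z_0$, then $h(a,z,a)=0$ and $h(a,z,b)\ge d_\Gamma(a,b)$ for all $a,b\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n,l\in\N$ and a rational $q$. Consider the triples $(r,z,a)$ for which some $l$ keys from the first summand of $K_n(z)$ form a path from $r$ to $a$ of length at most $q$. They form a closed set, because it is the projection of a closed set along the compact space $E^l$. The strict sublevel sets of $h$ at levels up to $1$ are countable unions of such sets, so $h$ is Borel.

A valid key does not lie in $\pi(W')$. If it is revoked, it must therefore be listed, so that its edge belongs to $\Gamma(z)$. This proves (i). Part (ii) follows from the empty path and from the inclusion $\Gamma(z)\subseteq\Gamma$ for $z\in Z_0$.
\end{proof}

\subsection{Construction of the Experiments}

The experiment $f_a$ will replace certain outcomes of $g$ by messages, and will also disclose the outcome with probability $h(r,z,a)$. A valid key for an edge from $a$ to $b$ then helps in either of two ways. If it is not revoked, it decodes the outcome. If it is revoked, then $f_b$ discloses little more than $f_a$ does.

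\begin{theorem}\label{thm:graph}
Let $g$ be an undominated experiment, $A$ a standard Borel space and $\Gamma\subseteq A\times A\times[0,1]$ a $\Sig$ set. Then there is a Borel family $(f_a)_{a\in A}$ in the Bayes class of $g$ such that:
\begin{enumerate}[label=(\roman*)]
\item\label{graph:upper} For every $(a,b,q)\in\Gamma$, some kernel $c$ has $\|cf_{a,\theta}-f_{b,\theta}\|\le s(g)\,q$ for all $\theta$.
\item\label{graph:lower} For all $a,b\in A$, we have $\dfc(f_a,f_b)\ge s(g)\,d_\Gamma(a,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We define the family and then verify its three properties.

\medskip\noindent\emph{The family.}
The space $C(Y,PZ)$ of continuous maps, with uniform convergence, is an uncountable Polish space, and evaluation is continuous. Fix a Borel isomorphism
\begin{equation}\label{eq:labels}
2^\N\cong A\times\N\times C(Y,PZ).
\end{equation}
Take $Y^*$ and $p$ from Lemma~\ref{lem:singular}. For $y\in Y^*$, the second component of $p(y)$ corresponds under \eqref{eq:labels} to a triple $(r_y,i_y,\kappa_y)$. Put
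\[
\nu^y=\kappa_y(y),\qquad H=\{y\in Y^*:\ \nu^y\text{ encodes }y\}.
\]
The set $H$ is Borel by Lemma~\ref{lem:decode}\ref{dec:borel}. It is $\lambda$-null, so $g_\theta(H)\le s$ for all $\theta$.

The outcome space is
\[
X=Y\ \sqcup\ \bigl(A\times Z\times(Y\sqcup\{*\})\bigr).
\]
For $a\in A$, define a kernel $F_a\colon Y\to X$ as follows. On input $y\notin H$, it returns $y$ in the first summand. On input $y\in H$, it draws $z$ from $\nu^y$. It then returns $(r_y,z,y)$ with probability $h(r_y,z,a)$, and $(r_y,z,*)$ otherwise. This is jointly measurable in $(a,y)$, so $f_a=F_a\,g$ defines a Borel family.

\medskip\noindent\emph{The family lies in the Bayes class of $g$.}
We have $g\succeq f_a$ by definition. Conversely, take $D'$ from Lemma~\ref{lem:decode}\ref{dec:prior}. For a prior $m$, let $c_m\colon X\to Y$ be the identity on the first summand and send $(r,z,w)$ to $D'(z,gm)$, where $gm=\int g_\theta\,m(d\theta)$. This is jointly Borel in the outcome and in $m$. The kernel $c_mF_a$ agrees with the identity outside a $gm$-null Borel set, and such a set is $g_\theta$-null for $m$-almost all $\theta$. Hence $f_a\Bayes g$.

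\medskip\noindent\emph{Proof of \ref{graph:upper}.}
Choose a valid key $e$ with $\edge(e)=(a,b,q)$. Let $c$ be the identity on the first summand of $X$. On input $(r,z,w)$, it changes only the last entry. Writing $h_a=h(r,z,a)$ and $h_b=h(r,z,b)$, it does so as follows.
\begin{itemize}
\item If $e$ is not revoked in $z$, it replaces $w$ by $D(z,e)$ with probability $h_b$, and by $*$ otherwise.
\item If $e$ is revoked and $h_a\le h_b$, it keeps $w$.
\item If $e$ is revoked and $h_a>h_b$, it keeps $w$ with probability $h_b/h_a$, and otherwise replaces it by $*$.
\end{itemize}
Fix $y\in H$, and compare the outputs of $cF_a$ and $F_b$ conditionally on $z$. In the first case, they have the same law for $\nu^y$-almost all $z$, by Lemma~\ref{lem:decode}\ref{dec:key}. In the third case, they have the same law as well. In the second case, their distance is $h_b-h_a$, which is at most $q$ by Lemma~\ref{lem:height}\ref{h:revoked}. Thus $cF_a$ and $F_b$ are within distance $q$ at every $y\in H$, and they agree at every $y\notin H$. Integration against $g_\theta$ gives the bound $q\,g_\theta(H)\le qs$.

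\medskip\noindent\emph{Proof of \ref{graph:lower}.}
Fix $a,b\in A$, a kernel $c\colon X\to X$ and $k\in\N$, and write $\eta=\eta_k$. We will find a hypothesis and an event on which $cf_a$ and $f_b$ differ by at least $s\,d_\Gamma(a,b)-5\eta$. The candidate events are the pairwise disjoint Borel sets
\[
T_i=\{(r,z,y)\in X:\ y\in H,\ i_y=i\},\qquad i\in\N.
\]
Let $\phi_i(y)=(cF_a)(T_i\mid y)$. Since $\sum_i\phi_i\le1$, there is an $i_0$ such that
\begin{equation}\label{eq:smallac}
t_k\int\phi_i\,d\lambda\le\eta\qquad\text{for all }i\ge i_0.
\end{equation}
Disjointness also shows that the Borel sets
\[
B_i=\{z\in Z:\ c(T_i\mid a,z,*)<\eta\},\qquad i\ge i_0,
\]
cover $Z$. By Lemma~\ref{lem:ample}, we can apply Proposition~\ref{prop:hiding} to this cover. We obtain $i\ge i_0$, a set $Q\subseteq B_i\cap Z_0$ and a map $\kappa$. Let $x\in2^\N$ correspond to $(a,i,\kappa)$ under \eqref{eq:labels}, and let $\theta=\theta_{k,x}$.

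For $y\in Y_{k,x}$, we have $r_y=a$, $i_y=i$ and $\nu^y=\kappa(y)$. This measure encodes $y$, so $y\in H$, and it is concentrated on $Q$. By Lemma~\ref{lem:height}\ref{h:honest}, the kernel $F_a$ on input $y$ almost surely returns $(a,z,*)$ with $z\in B_i$, while $F_b$ discloses $y$ with probability at least $d_\Gamma(a,b)$. That is,
\[
\phi_i(y)\le\eta\qquad\text{and}\qquad F_b(T_i\mid y)\ge d_\Gamma(a,b)\qquad\text{for all }y\in Y_{k,x}.
\]
Combining these with \eqref{eq:fiber}, \eqref{eq:offfiber} and \eqref{eq:smallac}, we get
\begin{align*}
f_{b,\theta}(T_i)&\ge(s-\eta)\,d_\Gamma(a,b)\ge s\,d_\Gamma(a,b)-\eta,\\
(cf_{a,\theta})(T_i)&=\int\phi_i\,dg_\theta\le\eta+t_k\int\phi_i\,d\lambda+2\eta\le4\eta.
\end{align*}
So $\sup_\theta\|cf_{a,\theta}-f_{b,\theta}\|\ge s\,d_\Gamma(a,b)-5\eta_k$. Since $k$ and $c$ were arbitrary, the claim follows.
\end{proof}

\section{Limits of the Blackwell--Sherman--Stein Theorem}\label{sec:main}

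\subsection{Preorders and Deficiencies in a Bayes Class}

We can now prove the two theorems stated in the introduction.

\begin{theorem}\label{thm:order}
Let $g$ be an experiment in $\BorelStoch$.
\begin{enumerate}
\item If $g$ is dominated, then all members of its Bayes class are Blackwell equivalent.
\item If $g$ is not dominated, then for a relation $R$ on a standard Borel space $A$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $R$ is a $\Sig$ preorder.
\item There is a Borel family $(f_a)_{a\in A}$ in the Bayes class of $g$ such that $f_a\succeq f_b$ if and only if $(a,b)\in R$.
\end{enumerate}
Moreover, the family can be chosen such that $\dfc(f_a,f_b)=s(g)$ whenever $(a,b)\notin R$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Proposition~\ref{prop:upper} with singular mass $0$. In the second part, (ii) implies (i) by Proposition~\ref{prop:definable}. For the converse, apply Theorem~\ref{thm:graph} to $\Gamma=R\times\{0\}$. If $(a,b)\in R$, then part~\ref{graph:upper} of that theorem gives an exact garbling. If $(a,b)\notin R$, then there is no path from $a$ to $b$, since $R$ is reflexive and transitive. Hence $\dfc(f_a,f_b)\ge s(g)>0$, and the deficiency equals $s(g)$ by Proposition~\ref{prop:upper}.
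\end{proof}

\begin{definition}
A \emph{Lawvere metric} on $A$ is a function $d\colon A\times A\to[0,\infty]$ with $d(a,a)=0$ and $d(a,a'')\le d(a,a')+d(a',a'')$ for all $a,a',a''$. We call it $\Sig$ if $\{(a,b):d(a,b)<q\}$ is $\Sig$ for every real $q$.
\end{definition}

\begin{theorem}\label{thm:metric}
Let $g$ be an experiment in $\BorelStoch$, $A$ a standard Borel space and $d\colon A\times A\to[0,1]$ a function. Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $d$ is a $\Sig$ Lawvere metric with $d\le s(g)$.
\item There is a Borel family $(f_a)_{a\in A}$ in the Bayes class of $g$ with $\dfc(f_a,f_b)=d(a,b)$ for all $a,b\in A$.
\end{enumerate}
In particular, the diameter of the Bayes class of $g$ with respect to deficiency is exactly $s(g)$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:definable} show that (ii) implies (i). Assume (i), and write $s=s(g)$. If $s=0$, take the constant family $f_a=g$. Otherwise, apply Theorem~\ref{thm:graph} to the $\Sig$ graph
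\[
\Gamma=\{(a,b,q):\ q\in\mathbb Q\cap[0,1],\ d(a,b)<sq\}.
\]
The triangle inequality and $d\le s$ give $s\,d_\Gamma\ge d$, so that $\dfc(f_a,f_b)\ge d(a,b)$. If $d(a,b)<s$, then $\dfc(f_a,f_b)\le sq$ for every rational $q$ with $d(a,b)/s<q\le1$, which gives the reverse inequality. If $d(a,b)=s$, it follows from Proposition~\ref{prop:upper}.
\end{proof}

\begin{example}
Let $\Theta=[0,1]$ and $g=\id_\Theta$, so that $s(g)=1$. Under any prior, each experiment in the Bayes class of $g$ reveals the hypothesis almost surely. Nevertheless, every $\Sig$ Lawvere metric with values in $[0,1]$ is a deficiency function in this class. Already the discrete metric gives continuum many such experiments, any two of which have the largest possible deficiency $1$ in both directions.
\end{example}

\subsection{Nonexistence of a Prior-Independent Criterion}

For countable $\Theta$, the standard measure with respect to a prior of full support is a complete invariant for Blackwell equivalence, and it determines the Blackwell order~\cite[Corollary~5.15]{fgpr}. Every uncountable $\Theta$ carries an undominated experiment, so the following applies to all the remaining parameter spaces.

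\begin{corollary}\label{cor:nocriterion}
The Bayes class of every undominated experiment contains a Borel family $(f_a)_{a\in2^\N}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are no Polish spaces $S,T$ and Borel relation $\Phi$ such that, for all $a,b$,
\[
f_a\succeq f_b\quad\Longleftrightarrow\quad\forall\xi\in S\ \exists\zeta\in T:\ \Phi(a,b,\xi,\zeta).
\]
\item There are no Borel map $\iota$ from $2^\N$ to a standard Borel space and analytic or coanalytic relation $\approx$ on that space such that $f_a$ and $f_b$ are Blackwell equivalent exactly when $\iota(a)\approx\iota(b)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $C\subseteq2^\N$ be $\Sig$ but not $\Pit$. Apply Theorem~\ref{thm:order} to the equivalence relation $R$ whose classes are $C$ and the singletons outside $C$. On the resulting family, both $\succeq$ and Blackwell equivalence coincide with $R$. Since $C$ is a section of $R$, this relation is not $\Pit$, whereas a description as in (i) or (ii) would make it so.
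\end{proof}

Part (i) excludes, for example, any criterion which asks that for every prior there exist a coupling satisfying some Borel condition. Part (ii) excludes any Borel assignment of a prior-independent ``standard measure'' as a complete invariant, even if its values are compared only up to an analytic notion of isomorphism. By Remark~\ref{rem:standard}, both obstructions occur among experiments whose ordinary standard measures agree for all priors.

\begin{remark}\label{rem:medial}
Under the continuum hypothesis, Mokobodzki's medial limit is a universally measurable function $[0,1]^\N\to[0,1]$ which almost surely returns the limit of any sequence of $[0,1]$-valued random variables converging in probability~\cite{meyer}. By \eqref{eq:E1}, applying it to each bit of the guesses $\beta_n$ recovers the secret from any measure that encodes it. Under this hypothesis, every $f_a$ constructed in Theorem~\ref{thm:graph} can thus be converted into $g$ by one universally measurable map. Our theorems, which use no axioms beyond ZFC, are therefore statements about the morphisms of $\BorelStoch$ specifically.
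\end{remark}

\end{document}
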